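\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[boxed]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{invariant}{Invariant}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\LBIF}{\textsf{LBIF}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\algstep}[1]{\textbf{$\blacktriangleright$ #1}\;}

\title{Load Balancing with Item Fragmentation and Several Resources:\\
One Layout for Every Number of Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$ arbitrarily divisible items, each of which uses $d$ resources. They must be assigned to $B$ bins so that every resource is perfectly balanced and the maximum number of distinct items in a bin is small. We show that this can be done once for all $B$. The items can be laid out along the unit interval, independently of $B$, so that every subinterval of length $\alpha$ carries exactly an $\alpha$-fraction of every resource and meets at most $\alpha N+\cO(d\log 2d)$ items. Cutting this layout into $B$ equal parts gives an $(\OPT+\cO(d\log 2d))$-approximation for every $B$ simultaneously. Such a layout can be computed in expected polynomial time. The error is optimal up to the logarithmic factor: on some instances, every layout has additive error at least $d/5$ for some $B$.

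The result follows from an exact form of the Steinitz lemma. Any finite family of vectors in $\R^d$ with sum zero can be added up in nonnegative fractional steps so that the running sum is always \emph{exactly} zero and only $\cO(d\log 2d)$ vectors are in progress at any time. The bound depends neither on the number of vectors nor on their lengths.
\end{abstract}

\section{Introduction}

A processor that receives part of a divisible job usually pays an overhead for that job, however small the part is. One therefore wants to balance the work perfectly while giving each processor few distinct jobs. Kobert et al.~\cite{Kobert} formalized this task for phylogenetic inference. They proved it NP-hard and gave an $(\OPT+1)$-approximation for $N$ items (jobs) and $B$ bins (processors). Bals et al.~\cite{Bals}, who call the problem Load Balancing with Item Fragmentation (\LBIF), solved the case $B\ge N$ exactly in $\cO(N)$ time, and so removed $B$ from the running time.

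One of their motivations is that $B$ changes during a computation, as processors fail or become available~\cite{Huebner}. This raises a stronger question: can $B$ be removed from the \emph{solution}? We would like to arrange the data along a line once, so that processor $j$ out of $B$ can read the $j$th of $B$ equal segments, whatever $B$ turns out to be. The same arrangement should serve processors of different speeds, which read segments of different lengths. It should also be good at every level of a machine, since the cores of one socket or node together read a longer segment.

We ask this question for items that use several resources, such as arithmetic, memory, and bandwidth, all of which must be balanced~\cite{KK}. With one resource, it is enough to combine one small item with one large item at a time. With several resources, an item that has been started may be of no use for a long stretch, because the items that could offset it have run out. Started items then pile up, and a segment may contain fragments of all of them. We show that the pile can be kept to a size almost linear in the number of resources, independently of $N$.

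\paragraph{Related work.}
The pairing of small and large items in~\cite{Bals} also underlies Walker's alias method~\cite{Walker}. Its sweeping version~\cite{HS} has two items in progress at a time, which answers our question for one resource. Layouts that work at all scales are familiar from cache-oblivious algorithms~\cite{BKTW}.

For $d$ resources and one prescribed $B$, a total of $d(B-1)$ cuts suffices~\cite{Goldberg}. A bound for each bin follows from the theorem of Dobbins~\cite{Dobbins,BFZ} that every point of an $n$-polytope is the barycenter of $B$ points in faces of dimension at most $\lceil n/B\rceil$. Applied to the polytope of all nonnegative combinations of items that exactly fill one bin, it shows that $\lceil N/B\rceil+d$ items per bin suffice. For a single $B$, this is sharper than our bound. Its proof is topological, and the assignments it gives for different $B$ are unrelated.

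The Steinitz lemma~\cite{Steinitz}, in the form of Grinberg and Sevast'yanov~\cite{GS}, states that vectors of norm at most $1$ and sum zero in a $d$-dimensional normed space can be ordered so that all partial sums have norm at most $d$. For the Euclidean norm, the optimal order $\sqrt d$ was obtained recently~\cite{OpenAI}. These results leave an imbalance proportional to the largest item, which in our setting can exceed the load of many bins. The standard way to obtain exact balance is to halve the instance recursively with basic solutions of linear programs. This leaves $\cO(d\log N)$ items in progress. For $d\ge2$, we know of no earlier bound that is independent of $N$.

\subsection{Problem Definition and Our Results}

Whole units cannot in general balance several resources exactly, so we allow arbitrary fractions of items. Corollary~\ref{cor:sites} returns to indivisible units.

\medskip
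\noindent\fbox{\begin{minipage}{0.97\textwidth}
\textsc{Load Balancing with Item Fragmentation and $d$ Resources ($d$-\LBIF)}\\
\textbf{Input:} Sizes $s_1,\dots,s_N\in\mathbb{Q}_{\ge0}^d$ with sum $W$, and an integer $B>0$.\\
\textbf{Output:} A matrix $(X_{i,j})\in\R_{\ge0}^{N\times B}$ that minimizes $\max_j|\{i:X_{i,j}>0\}|$, subject to $\sum_jX_{i,j}=1$ for every item $i$ and $\sum_iX_{i,j}s_i=W/B$ for every bin $j$.
\end{minipage}}
\medskip

As in~\cite{Bals}, the objective is called the \emph{combinatorial load}. Its minimum is denoted by $\OPT_B$. Clearly, $\OPT_B\ge N/B$.

A \emph{layout} is a continuous, piecewise linear map $x:[0,1]\to[0,1]^N$ with nondecreasing coordinates such that $x(0)=0$, $x(1)=\one$, and $\sum_ix_i(\tau)s_i=\tau W$ for all $\tau$. Here $x_i(\tau)$ is the fraction of item $i$ that lies to the left of $\tau$. The segment $[a,b]$ \emph{meets} item $i$ if $x_i(b)>x_i(a)$. Its total size is exactly $(b-a)W$. For each $B$, the layout \emph{induces} the feasible assignment $X_{i,j}=x_i(j/B)-x_i((j-1)/B)$.

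\begin{theorem}\label{thm:layout}
Any $N$ items with $d$ resources have a layout with at most $N$ linear pieces in which every segment $[a,b]$ meets at most
\[
(b-a)N+\cO(d\log 2d)
\]
items. In particular, for every $B$, the induced assignment has combinatorial load at most $\OPT_B+\cO(d\log 2d)$. A randomized algorithm computes such a layout in expected time polynomial in $N$, $d$, and the bit length of the sizes.
\end{theorem}

All hidden constants are absolute. Only the logarithmic factor could be saved.

\begin{theorem}\label{thm:lower}
For every $d\ge1$, there are $6d$ items such that every layout induces an assignment of combinatorial load at least $\OPT_B+d/5$ for $B=2$ or for $B=3$. Moreover, for every fixed $d$, it is NP-hard to approximate $d$-\LBIF{} with additive error less than $d/2$, even for $B=2$.
\end{theorem}

Theorem~\ref{thm:layout} rests on a general statement about vectors $v_1,\dots,v_N\in\R^d$ with sum zero. A \emph{batch} is a vector $y\in\R_{\ge0}^N$ with $\sum_iy_iv_i=0$. A \emph{schedule} is a sequence of batches $y^1,\dots,y^T$ whose partial sums $x^t=y^1+\dots+y^t$ satisfy $x^T\le\one$. We put $x^0=0$. An index $i$ is \emph{open at step $t$} if $x_i^t>0$ and $x_i^{t-1}<1$. Thus an index that has been started stays open, even while idle, until it is used up. The \emph{width} of the schedule is the largest number of indices open at one step. An index is \emph{finished} if $x_i^T=1$ and \emph{pending} if $0<x_i^T<1$. The schedule is \emph{complete} if all indices are finished.

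\begin{theorem}[Exact Steinitz lemma]\label{thm:steinitz}
Every finite family of vectors in $\R^d$ with sum zero has a complete schedule of width $\cO(d\log 2d)$. For rational vectors, a randomized algorithm finds one in expected polynomial time.
\end{theorem}

Width $d+1$ can be necessary: for the family $e_1,\dots,e_d,-(e_1+\dots+e_d)$, every batch is a multiple of $\one$. To see the relation to the classical lemma, take a complete schedule of width $\omega$ and order the vectors by the step at which they are used up. Suppose a prefix of this order ends with a vector used up at step $t$. Subtracting $\sum_ix_i^tv_i=0$ from the sum of the prefix leaves at most $\omega$ vectors, with coefficients in $[-1,1]$. So the sum has norm at most $\omega\max_i\|v_i\|$, in every norm.

\subsection{Organization and Overview of the Algorithm}

Section~\ref{sec:layout} turns schedules into layouts. Section~\ref{sec:quadratic} gives a short deterministic construction of width at most $d^2+d+1$. Section~\ref{sec:main} proves Theorem~\ref{thm:steinitz}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

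The main algorithm starts from the fact that a suitable random sample of $\cO(d\log 2d)$ vectors usually supports a batch. We use this batch until a vector runs out, and then bring in new vectors. The difficulty is that the vectors that survive are a biased set. The number of replacements is also unbounded in terms of $d$, so a union bound is not available. We resolve this by giving every vector a circular clock whose speed does not depend on its own position. The uniform distribution on the clock positions is then preserved \emph{exactly}. At every moment, the vectors in use are distributed like a fresh sample.

We repeatedly use the fact that a vertex of the intersection of a cube $[0,1]^n$ with $d$ hyperplanes has at most $d$ fractional coordinates.

\section{From Schedules to Layouts}\label{sec:layout}

We first show that schedules can be kept short.

\begin{lemma}\label{lem:tidy}
Every schedule can be replaced by one with at most $N+1$ batches, all nonzero, without increasing the width, creating a pending index, or losing a finished index. For a complete schedule, $N$ batches suffice. For rational data this takes polynomial time, and the bit length of the result is polynomial in that of $v_1,\dots,v_N$ alone.
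\end{lemma}

\begin{proof}
Delete all zero batches. If no coordinate reaches $1$ at a step $t<T$, merge batches $t$ and $t+1$. The indices open at the merged step are those that were open at step $t+1$. Repeating this gives the bounds on the number of batches.

Now consider all sequences of batches $\tilde y^t$ such that the support of $\tilde y^t$ lies in that of $y^t$, the sum $\sum_t\tilde y^t$ is at most $\one$, and this sum equals $1$ at every finished index. They form a nonempty polytope whose coefficients are $0$, $\pm1$, and entries of the $v_i$. Take a vertex. It has polynomial bit length. Its partial sums satisfy $\tilde x_i^t=0$ whenever $x_i^t=0$, and $\tilde x_i^t=1$ whenever $x_i^t=1$. So no index becomes open or pending that was not so before. Finally, delete zero batches again.
\end{proof}

\begin{lemma}\label{lem:layout}
A complete schedule of width $\omega$ for the vectors $v_i=s_i-W/N$ yields a layout with at most $N$ linear pieces in which every $x(\tau)$ has at most $\omega$ fractional coordinates and every segment $[a,b]$ meets at most $(b-a)N+2\omega$ items.
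\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:tidy}. Put $\tau_t=\frac1N\sum_ix_i^t$, set $x(\tau_t)=x^t$, and interpolate linearly. Then $\sum_ix_i(\tau)=\tau N$ and $\sum_ix_i(\tau)v_i=0$, which gives $\sum_ix_i(\tau)s_i=\tau W$. If $\tau\in[\tau_{t-1},\tau_t]$ and $0<x_i(\tau)<1$, then $i$ is open at step $t$. This proves the first bound.

An item met by $[a,b]$ is fractional at $a$, is fractional at $b$, or has $x_i(b)-x_i(a)=1$. There are at most $(b-a)N$ items of the last kind.
\end{proof}

Hence Theorem~\ref{thm:steinitz} implies Theorem~\ref{thm:layout}. In phylogenetics, an item consists of indivisible \emph{sites}. A layout then gives a single order of all sites, even if the sites of an item have different sizes.

\begin{corollary}\label{cor:sites}
Suppose each item is a nonempty finite set of sites with sizes in $[0,1]^d$, and its size is the sum of theirs. For some $\omega=\cO(d\log 2d)$, the sites can be given positions in $(0,1]$ with the following property. For all $0\le a<b\le1$, the sites in $(a,b]$ belong to at most $(b-a)N+2\omega$ items, and their total size differs from $(b-a)W$ by at most $2(d+1)\omega$ in every resource.
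\end{corollary}

\begin{proof}
Take the layout given by Theorem~\ref{thm:steinitz} and Lemma~\ref{lem:layout}. Let item $i$ have $n_i$ sites. Subtract $s_i/n_i$ from their sizes and apply the classical Steinitz lemma in the maximum norm. This orders the sites so that the first $k$ have total size within $d$ of $(k/n_i)s_i$. Place the $k$th site at the least $\tau$ with $x_i(\tau)\ge k/n_i$.

The sites of item $i$ in $(0,\tau]$ are then its first $\lfloor n_ix_i(\tau)\rfloor$. Their total size is within $d+1$ of $x_i(\tau)s_i$, and equals it unless $x_i(\tau)$ is fractional. Summing the errors at $a$ and at $b$ gives the bound on the size. An item with a site in $(a,b]$ is met by $[a,b]$, which gives the bound on the number of items.
\end{proof}

\section{Quadratic Width}\label{sec:quadratic}

Both of our algorithms extend a schedule in phases. Each phase merges the remainders of the pending vectors into one vector $a_0$ and cancels it, wholly or partly, with unused vectors. The first algorithm does this by recursion on the dimension.

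\begin{theorem}\label{thm:quadratic}
Every finite family of vectors in $\R^d$ with sum zero has a complete schedule of width at most $d^2+d+1$. For fixed $d$ and rational vectors, one can be found in deterministic polynomial time.
\end{theorem}

\begin{proof}
We use induction on $d$. For $d=0$, use one batch per index. For $d\ge1$, we maintain a schedule with at most $d$ pending indices. Let $x$ be the sum of its batches, and suppose $x\ne\one$. Let $J$ be the set of pending indices or, if there are none, any single unfinished index. Let $U$ be the set of the other unfinished indices, so $x_i=0$ on $U$. Put $a_0=\sum_{j\in J}(1-x_j)v_j$. If $a_0=0$, finish $J$ with one batch.

Otherwise, let $z$ be an optimal vertex of
\[
\min\Big\{\sum_{i\in U}z_i \;:\; z\in[0,1]^U,\ \sum_{i\in U}z_iv_i=-a_0\Big\},
\]
for which $z=\one$ is feasible. The vectors $z_iv_i$ with $z_i>0$ have sum zero in the quotient $\R^d/\R a_0$. By induction, they have a complete schedule $g^1,\dots,g^m$ there, with nonzero batches and width at most $(d-1)^2+d$. Put $g_i^t=0$ where $z_i=0$. Then $\sum_ig_i^tz_iv_i=-\lambda_ta_0$ for some numbers $\lambda_t$ with sum $1$.

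Every $\lambda_t$ is positive. Indeed, if $\lambda_t\le0$, then $z_i'=z_i(1-g_i^t)/(1-\lambda_t)$ is feasible and has a smaller sum than $z$. For each $t$, we may therefore append the batch with entries $g_i^tz_i$ on $U$ and $\lambda_t(1-x_j)$ on $J$. An index open at this step lies in $J$, has fractional $z_i$, or is open at step $t$ of $g$. There are at most $d+d+(d-1)^2+d=d^2+d+1$ such indices. After the phase, $J$ is finished, and only the at most $d$ indices with fractional $z_i$ are pending.

There are at most $N$ phases, each with at most one recursive call. Applying Lemma~\ref{lem:tidy} after every phase keeps the bit lengths polynomial in the input of the call. The recursion has depth $d$, so the time is polynomial for fixed $d$.
\end{proof}

\section{Almost Linear Width}\label{sec:main}

Throughout this section, let
\[
\lambda=1/960,\qquad K=\lceil 6\lambda^{-2}\ln(d/\lambda)\rceil,\qquad M=60Kd=\cO(d\log 2d).
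\]
We make no attempt to optimize these constants. The next lemma replaces the recursion. It cancels a constant fraction of $a_0$, which will be enough.

\begin{lemma}\label{lem:phase}
Let $a_0,\dots,a_n\in\R^d$ have sum zero. They have a schedule of width at most $2M$, with at most $2M$ pending indices, that uses at least a quarter of $a_0$ (that is, $x_0^T\ge1/4$). For rational vectors, one can be found in expected polynomial time.
\end{lemma}

If $a_0=0$, one batch suffices, and other zero vectors can be left unused. So we assume that all $a_i$ are nonzero, and we work in their linear span.

\subsection{The Algorithm}

\paragraph{Samples.}
The \emph{$\ell_1$ Lewis weights}~\cite{Lewis} of the family are the unique positive numbers $w_0,\dots,w_n$ with
\[
w_i^2=a_i^{\top}G^{-1}a_i,\qquad\text{where } G=\sum_ja_ja_j^{\top}/w_j.
\]
They exist, and for rational vectors they can be approximated within any constant factor greater than $1$ in polynomial time~\cite[Section~3]{CP}. Put $p_0=1$, and for $i\ge1$ choose a dyadic rational $p_i$ with
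\[
\min(1,Kw_i)\le p_i\le\min(1,2Kw_i).
\]
A \emph{sample} is a random subset of $\{0,\dots,n\}$ that contains each $i$ independently with probability $p_i$. A set $S$ is \emph{usable} if $|S|\le M$ and some $r\in[1/2,1]^S$ satisfies
\begin{equation}\label{eq:rates}
\sum_{i\in S}r_i\,a_i/p_i=0.
\end{equation}
For a usable set $S$, let $r(S)$ be such a vector, chosen by a fixed rule (a deterministic linear programming algorithm, for rational data). For every other set, let $r(S)=0$. In both cases $r(S)$ satisfies~\eqref{eq:rates}.

\paragraph{Patterns.}
The algorithm first decides which indices may appear in which batch, and only then computes the amounts. A \emph{pattern} consists of sets $S_1,\dots,S_m,D\subseteq\{0,\dots,n\}$ with $m\le2n+1$. For $\delta\ge0$, its linear system $P_\delta$ asks for batches $y^1,\dots,y^m$, with $y^t$ supported in $S_t$, whose sum $Y$ satisfies
\[
Y_0\ge1/4,\qquad Y_i\le1+\delta\ \text{ for all } i,\qquad Y_i\ge1-\delta\ \text{ for } i\in D.
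\]
The least feasible $\delta$, if there is any, is the optimum of a linear program, and there are finitely many patterns. So there is a $\gamma>0$ such that, for every pattern,
\begin{equation}\label{eq:gap}
P_\delta\text{ is feasible for some }\delta<\gamma\quad\Longrightarrow\quad P_0\text{ is feasible}.
\end{equation}
For rational vectors, Cramer's rule gives such a $\gamma$ with $\log(1/\gamma)$ polynomial in the input length. Fix a power of two $H\ge8n$ such that all $p_iH$ are integers and
\[
\varepsilon:=\frac{2n}{H\min_ip_i}<\gamma.
\]

\paragraph{Clocks.}
Index $i$ has a clock $\varphi_i\in\mathbb{Z}/H^2\mathbb{Z}$ and a \emph{window} $\{0,\dots,p_iH^2-1\}$. It is \emph{active} while its clock lies in its window. In particular, index $0$ is always active. Let $S(\varphi)$ be the set of active indices. In Algorithm~\ref{alg:clocks}, every clock moves at the rate that its index would have \emph{if it were active}, whether or not it is.

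\begin{algorithm}[ht]
\DontPrintSemicolon
\algstep{Step 1: set the clocks}
Choose $\varphi_0,\dots,\varphi_n$ independently and uniformly, and put $S_0\leftarrow S(\varphi)$\;
\algstep{Step 2: run the clocks}
\For{each of $H$ rounds}{
  \For{$i=0,\dots,n$}{
    $\varphi_i\leftarrow\varphi_i+\big\lfloor H\,r_i\big(S(\varphi)\cup\{i\}\big)\big\rfloor$\;
  }
}
\algstep{Step 3: read off a pattern}
Call a round \emph{quiet} if the active set does not change during it\;
Let $S_1,\dots,S_m$ be the active sets in the maximal runs of quiet rounds, in order\;
Let $D$ be the set of indices outside $S_0$ that became active and later inactive\;
\algstep{Step 4: compute the amounts}
\lIf{$|S_0|\le M$ and $P_0$ is feasible}{\Return a solution of $P_0$}
\Return \textsc{Fail}\;
\caption{Cancel a quarter of $a_0$ with few open indices.\label{alg:clocks}}
\end{algorithm}

\subsection{Analysis}

We begin with the sampling statement. It is a version, for independent sampling, of a theorem of Mai, Musco, and Rao~\cite{MMR}, which builds on work of Talagrand~\cite{Talagrand} and of Cohen and Peng~\cite{CP}. We include a proof. It begins with their symmetrization and contraction argument.

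\begin{lemma}\label{lem:sample}
A sample is usable with probability at least $9/10$.
\end{lemma}

\begin{proof}
The vectors $u_i=G^{-1/2}a_i/w_i$ have Euclidean length $1$ and satisfy
\[
\sum_iw_iu_iu_i^{\top}=I,\qquad\sum_iw_iu_i=0.
\]
Taking traces gives $\sum_iw_i\le d$. A sample $S$ thus has $\E|S|\le1+2Kd\le3Kd$, and so $\Pr(|S|>M)\le1/20$.

Let $\Xi$ be the set of vectors $\xi$ with $\sum_iw_i|\ip{\xi}{u_i}|=1$. For $\xi\in\Xi$ we have $\|\xi\|_2^2=\sum_iw_i\ip{\xi}{u_i}^2\le\|\xi\|_2$, so $\|\xi\|_2\le1$. Put $q_i=w_i/p_i$ and
\[
g(\xi)=\sum_{i\in S}q_i\max(0,\ip{\xi}{u_i}),\qquad Z=\sup_{\xi\in\Xi}|g(\xi)-1/2|.
\]
Since $\sum_iw_iu_i=0$, we have $\E g(\xi)=1/2$ on $\Xi$. Only the terms with $p_i<1$ are random, and they have $q_i\le1/K$. Let $\sigma_i$ be independent uniform signs, and let $\beta=\sum_{i\in S,\,p_i<1}\sigma_iq_iu_i$.

The contraction principle~\cite[Theorem~4.12]{LT} states that
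$\E\sup_{c\in C}|\sum_i\sigma_if(c_i)|\le2\,\E\sup_{c\in C}|\sum_i\sigma_ic_i|$
for a bounded set $C$ of vectors and a $1$-Lipschitz function $f$ with $f(0)=0$. Symmetrization, which costs another factor $2$, and contraction for each fixed $S$ give
\[
\E Z\le4\,\E\sup_{\xi\in\Xi}|\ip{\xi}{\beta}|.
\]
Write $\beta_j=\ip{u_j}{\beta}$. For $\xi\in\Xi$,
\[
|\ip{\xi}{\beta}|=\Big|\sum_jw_j\ip{\xi}{u_j}\beta_j\Big|
\le\lambda+\sum_jw_j|\beta_j|\,\one_{\{|\beta_j|>\lambda\}}.
\]
Each $\beta_j$ is a sum of independent centered terms of absolute value at most $1/K$. Its variance is $\sum_{p_i<1}q_iw_i\ip{u_i}{u_j}^2\le1/K$. Bernstein's inequality gives $\Pr(|\beta_j|>\lambda)\le2e^{-K\lambda^2/3}$. By Cauchy--Schwarz and the choice of $K$,
\[
\E\big[|\beta_j|\,\one_{\{|\beta_j|>\lambda\}}\big]\le\sqrt{2/K}\,e^{-K\lambda^2/6}\le\lambda/d.
\]
Hence $\E Z\le8\lambda=1/120$, and $\Pr(Z>1/6)\le1/20$.

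Suppose $Z\le1/6$. For every $\xi\in\Xi$,
\[
\max_{r\in[1/2,1]^S}\Big\langle\xi,\sum_{i\in S}r_iq_iu_i\Big\rangle
=g(\xi)-\tfrac12g(-\xi)\ge\tfrac13-\tfrac12\cdot\tfrac23=0.
\]
So no hyperplane strictly separates the origin from the compact convex set of these sums, and the set contains the origin. Since $q_iu_i=G^{-1/2}a_i/p_i$, this is~\eqref{eq:rates}.
\end{proof}

The rest of the analysis depends on two invariants of Step~2.

\begin{invariant}\label{inv:uniform}
After any fixed number of updates, $\varphi$ is uniformly distributed. In particular, the active set is a sample.
\end{invariant}

\begin{invariant}\label{inv:size}
If $|S_0|\le M$, then at most $M$ indices are active at any time.
\end{invariant}

\begin{lemma}\label{lem:inv}
Algorithm~\ref{alg:clocks} maintains Invariants~\ref{inv:uniform} and~\ref{inv:size}.
\end{lemma}

\begin{proof}
\textbf{Invariant~\ref{inv:uniform}:} The set $S(\varphi)\cup\{i\}$ does not depend on $\varphi_i$. For fixed positions of the other clocks, the update of $\varphi_i$ is therefore a translation. So every update is a bijection of the finite state space, and it preserves the uniform distribution. (This is the familiar reason why a round of a Feistel network is invertible.)

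\textbf{Invariant~\ref{inv:size}:} The active set can grow from $S$ to $S\cup\{i\}$ only if clock $i$ moves. Then $r_i(S\cup\{i\})\ne0$, so $S\cup\{i\}$ is usable and has at most $M$ elements.
\end{proof}

Note that Invariant~\ref{inv:size} holds with certainty. An unlucky run may come to a halt, but it cannot activate too many indices.

We view an update by $c$ as $c$ \emph{unit moves}.

\begin{observation}\label{obs:once}
A clock makes at most one unit move from each position. It enters its window at most once and leaves it at most once, and it does neither in a quiet round. At most $2n$ rounds are not quiet.
\end{observation}

\begin{proof}
A clock makes at most $H$ unit moves per round, and so at most $H^2$ in total. This proves the first claim and the bounds on entering and leaving. If $p_i=1$, index $i$ is always active. If $p_i<1$, both the window and its complement have at least $H$ positions. One update therefore cannot cross both ends of the window, so every crossing changes the active set. There are at most $2n$ crossings in total.
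\end{proof}

In particular, $m\le2n+1$, so Step~3 does produce a pattern.

\begin{lemma}\label{lem:success}
Algorithm~\ref{alg:clocks} fails with probability at most $1/2$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:sample} and Invariant~\ref{inv:uniform}, the expected number of rounds that begin with an unusable active set is at most $H/10$. This number exceeds $H/4$ with probability at most $4/10$. Also, $\Pr(|S_0|>M)\le1/10$. Suppose neither event occurs. By~\eqref{eq:gap}, it suffices to show that $P_\varepsilon$ is feasible.

To a quiet round with active set $S$, assign the vector with entries $r_i(S)/(p_iH)$ for $i\in S$ and $0$ elsewhere. It is a batch by~\eqref{eq:rates}. Let $y^t$ be the sum of these batches over the $t$th maximal run of quiet rounds, and let $Y=\sum_ty^t$. At least $3H/4-2n\ge H/2$ rounds are quiet and have a usable active set. Each contributes at least $1/(2H)$ to $Y_0$. Hence $Y_0\ge1/4$.

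Let $c_i$ count the unit moves of clock $i$ in those quiet rounds in which $i$ is active. Such a round contributes $\lfloor Hr_i(S)\rfloor$ to $c_i$ and $Hr_i(S)$ to $p_iH^2Y_i$. Thus
\[
c_i\le p_iH^2Y_i\le c_i+H.
\]
By Observation~\ref{obs:once}, these moves start at distinct positions of the window. So $c_i\le p_iH^2$ and $Y_i\le1+1/(p_iH)\le1+\varepsilon$.

If $i\in D$, then clock $i$ has moved from every position of its window. At most $2nH$ of these moves occur in rounds that are not quiet, and $c_i$ counts all the others. So $c_i\ge p_iH^2-2nH$ and $Y_i\ge1-\varepsilon$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
Repeat Algorithm~\ref{alg:clocks} until it succeeds. By Lemma~\ref{lem:success}, this takes at most two attempts in expectation. A solution of $P_0$ is a schedule that uses at least a quarter of $a_0$ and finishes all of $D$.

Consider an index $i\notin S_0\cup S_t$ with $x_i^t>0$. It lies in $S_s$ for some $1\le s<t$. So it became active and then inactive before the $t$th run. It therefore lies in $D$ and, by Observation~\ref{obs:once}, in none of $S_t,\dots,S_m$. This gives $x_i^{t-1}=1$. Hence all indices open at step $t$ lie in $S_0\cup S_t$. Similarly, a pending index was active at some time and is not in $D$, so it lies in $S_0$ or in the final active set. Invariant~\ref{inv:size} gives both bounds of $2M$.

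For rational vectors, we can choose the $p_i$ and $H$ with polynomial bit length. The $H$ rounds need not be executed one by one. While the active set stays the same, all increments are constant, and they are found by solving at most $n+1$ linear programs. One division per clock then gives the next round that is not quiet. We jump to that round and execute it directly. There are at most $2n$ such rounds, and Step~4 is one more linear program.
\end{proof}

It remains to turn a quarter of $a_0$ into enough finished indices.

\begin{proof}[Proof of Theorem~\ref{thm:steinitz}]
Put $L=8M+4d$. Starting from the empty schedule, we maintain a schedule with at most $L$ pending indices and width at most $L+2M$. Let $x$ be the sum of its batches. If at most $L$ indices are unfinished, append the batch $\one-x$ and stop.

Otherwise, choose a set $J$ of exactly $L$ unfinished indices that contains all pending ones. Put $a_0=\sum_{j\in J}(1-x_j)v_j$, and let $a_1,\dots,a_n$ be the other unfinished vectors, none of which has been used. These vectors have sum zero. Let $y^1,\dots,y^m$ be their schedule from Lemma~\ref{lem:phase}, and let $\theta=\sum_ty_0^t\in[1/4,1]$. Let $z$ be an optimal vertex of
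\[
\max\Big\{\sum_{j\in J}z_j \;:\; z\in[0,1]^J,\ \sum_{j\in J}z_j(1-x_j)v_j=\theta a_0\Big\}.
\]
Since $\theta\one$ is feasible, $\sum_jz_j\ge L/4$. At most $d$ coordinates of $z$ are fractional, so at least $L/4-d=2M$ of them equal $1$.

In each $y^t$, replace the entry $y_0^t$ by the entries $y_0^tz_j(1-x_j)/\theta$ for $j\in J$. These contribute the same vector $y_0^ta_0$, so we obtain batches of the original family. Append them. They use a fraction $z_j$ of the remainder of each $j\in J$, and thus finish at least $2M$ indices of $J$. At most $2M$ indices outside $J$ become pending, so again at most $L$ indices are pending. At each new step, at most $L$ indices in $J$ and $2M$ outside $J$ are open.

There are at most $N$ phases, and the final width is at most $10M+4d=\cO(d\log 2d)$. For rational vectors, we apply Lemma~\ref{lem:tidy} after each phase. Every phase then has an input of polynomial length and takes expected polynomial time.
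\end{proof}

\section{Linear Error Is Necessary}\label{sec:lower}

Both lower bounds place a separate copy of a one-resource instance in each resource.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For each resource $k$, take six items whose sizes are $1,2,4,6,8,9$ times the unit vector $e_k$. The triples $\{1,6,8\}$ and $\{2,4,9\}$ each have sum $15$. The pairs $\{1,9\}$, $\{2,8\}$, and $\{4,6\}$ each have sum $10$. Hence $\OPT_B=N/B$ for $B=2$ and $B=3$.

Fix a layout and a resource. One of its six items is fractional at $1/3$, $1/2$, or $2/3$. Otherwise, the segments $[1/3,1/2]$ and $[1/2,2/3]$ would give two disjoint subsets of sum $5$, whereas $\{1,4\}$ is the only such subset. Let $f_B$ be the number of items that are split in the assignment induced for $B$ bins. We have shown that $f_2+f_3\ge d$, so $f_B/B\ge d/5$ for $B=2$ or $B=3$. That assignment has at least $N+f_B$ fragments, and its combinatorial load is at least $\OPT_B+d/5$.

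For the second claim, recall that it is NP-complete to decide whether $2k$ positive integers can be divided into two sets of $k$ integers with equal sums~\cite[Problem SP12]{GJ}. Add the total of the integers to each of them. This preserves the answer, and now any two parts with equal sums have equal cardinality. Put one copy of the resulting numbers in each resource, and let $B=2$. For a yes-instance, $\OPT_2=N/2$. For a no-instance, every resource has a split item, so $\OPT_2\ge(N+d)/2$.
\end{proof}

\section{Concluding Remarks}

Perfect balance in $d$ resources with little fragmentation does not require knowing the machine. One layout gives every segment its proportional share of the items plus $\cO(d\log 2d)$, and so covers all numbers of processors, all speeds, and all groups of consecutive processors. The constant in this bound is large. For small $d$, the construction of Theorem~\ref{thm:quadratic} is preferable.

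Two questions remain. The first is whether width $\cO(d)$ is always possible. Our logarithm arises only in Lemma~\ref{lem:sample}, where an independent sample may have to hit each of $d$ separate directions. The second is whether almost linear width can be attained in deterministic or in strongly polynomial time.

\end{document}
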